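\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ham}{\Delta_{\mathrm{Ham}}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
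\newcommand{\eps}{\varepsilon}

\title{Near Collisions in Single-Layer Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study collisions between nearby inputs of the network $\vx\mapsto\varphi(\A\vx)$, where $\vx\in\{-1,1\}^n$ and $\A\in\R^{m\times n}$ is Gaussian. Earlier overlap gap arguments do not reach these collisions, and hash functions built from such networks use an error-correcting code to exclude them.

For $\varphi=\sign$, we show that collisions exist up to a sharp threshold at $m=\frac{\pi\ln 2}{2}n^{3/2}$, and that guessing finds one in time $\exp(O(m/\sqrt n))$. Nevertheless, online, stable and low-degree algorithms already fail at $m=Cn$. They cannot even find an input whose angle to \emph{some} other input is distorted by a factor outside $1\pm\eta$. Our bound on the online success probability is optimal up to a constant in the exponent, and our bound on stability is optimal up to logarithmic factors. Analogous results hold for the symmetric and square-wave perceptrons. For the square wave with a small constant period, we also prove that a compressing network resists all collisions in these models, with no code.

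The proof combines one overlap obstruction for each of $\Theta(\log n)$ scales. Together they force the margins of the output to have the right density down to resolution $1/\sqrt n$.
\end{abstract}

\section{Introduction}

Can one efficiently find an input to a neural net in which a bit can be flipped without changing the output? Flipping a bit moves each margin by only about $1/\sqrt n$, so this looks like the easiest kind of collision to arrange.

We work in the model of Benedetti et al.~\cite{BBM26}. The matrix $\A\in\R^{m\times n}$ has independent $\N(0,1/n)$ entries and is known to the attacker. The density is $\alpha=m/n$, and the network is
\[
f(\vx)=\varphi(\A\vx)\in\{-1,1\}^m,\qquad \vx\in\{-1,1\}^n.
\]
We allow any \emph{step activation}. This is an odd or even function $\varphi:\R\to\{-1,1\}$ that changes sign exactly on a nonempty set $T$ of \emph{jumps}, any two of which are at least $b>0$ apart. Values at the jumps are ignored. Three examples are:
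\begin{itemize}
\item the asymmetric binary perceptron (ABP), $\varphi(t)=\sign(t)$;
\item the symmetric binary perceptron (SBP), $\varphi(t)=\sign(\kappa-|t|)$;
\item the square-wave perceptron (SWP) with spacing $w$, $\varphi(t)=\sign\sin(\pi t/w)$.
\end{itemize}
A \emph{collision} consists of distinct $\vx,\vy$ with $f(\vx)=f(\vy)$. For even $\varphi$ we also require $\vy\ne-\vx$. We impose no other condition on the distance.

\subsection{Extensive and Near Collisions}

The lower bound of~\cite{BBM26} applies to online algorithms, to a randomized oscillating activation, and to \emph{extensive} collisions, whose inputs differ in $\Omega(n)$ positions. The statistical physics study~\cite{BBM25} explains the last restriction: its estimates for the onset of the overlap gap property (OGP) diverge as the two inputs approach each other. It identifies near collisions as a possible weakness. Both works avoid them by encoding the input with an error-correcting code.

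We ask whether near collisions are in fact easy to find. At constant density, a random input and a given neighbor disagree on only $\Theta(\sqrt n)$ neurons, and the attacker has $n$ bits with which to repair them. We show that, for the algorithms usually studied through the OGP, this freedom does not suffice.

\subsection{Result I: Collisions Persist up to \texorpdfstring{$n^{3/2}$}{n\^{}(3/2)} Neurons}

The relevant parameter of the activation is
\[
\Gamma=\frac2\pi\sum_{\tau\in T}e^{-\tau^2/2}.
\]
It equals $2/\pi$ for the ABP and $(4/\pi)e^{-\kappa^2/2}$ for the SBP. It is $\Theta(1/w)$ for the SWP with $w\le1$.

\begin{theorem}[Injectivity Threshold; informal version of Theorem~\ref{thm:threshold}]
Collisions disappear at a sharp threshold $m_\star=(\ln2/\Gamma)\,n^{3/2}$. Below it, random guessing finds a collision at Hamming distance one in time $\exp((\Gamma+o(1))m/\sqrt n)$.
\end{theorem}

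The order $n^{3/2}$ was predicted by an annealed calculation in~\cite{BBM25}, which also computes the expected number of collisions near a random input. We supply the second moment, in the manner of Aubin, Perkins and Zdeborov\'a~\cite{APZ19}. This is the routine part of the paper, and it sets the benchmark for the lower bounds.

\subsection{Result II: Algorithms See an Isometry}

Call an input $\vx$ \emph{$\eta$-faithful} if, for \emph{every} $\vy\in\{-1,1\}^n$, the Hamming distance between $f(\vx)$ and $f(\vy)$ is within a factor $1\pm\eta$ of its expectation over a fresh matrix. For the ABP this says that
\[
\frac1m\Ham(f(\vx),f(\vy))=(1\pm\eta)\,\frac{\angle(\vx,\vy)}{\pi}\qquad\text{for all }\vy.
\]
When $\eta<1$, a faithful input belongs to no collision.

An algorithm is \emph{$L$-stable} if Gaussian noise of relative size $\eps$ in $\A$ changes at most an $L\eps$ fraction of its output bits in expectation. The critical value turns out to be
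\[
L_\star=\alpha^{3/2}n^{1/4}.
\]

\begin{theorem}[Main Result; informal version of Theorems~\ref{thm:faithful} and~\ref{thm:gibbs}]
Fix a step activation and $\eta\in(0,1)$, and let $m\ge Cn/\eta^3$ for a suitable $C=C(\varphi)$. The output of an online algorithm is $\eta$-faithful except with probability $\exp(-\Omega(m/\sqrt n))$. The output of an $L$-stable algorithm is $\eta$-faithful with high probability whenever $L=o(L_\star/\log^4n)$. Conversely, for $m\le n^{3/2}/\log^3n$ there is an $O(L_\star\log^3n)$-stable algorithm that finds a collision with high probability.
\end{theorem}

Only $\vx$ has to come from the restricted algorithm. Its partner $\vy$ may be chosen afterwards by exhaustive search. The online exponent is optimal up to a constant, because a fixed pair of neighbors collides with probability $\exp(-O(m/\sqrt n))$. For the ABP and SBP, the online algorithm of~\cite{BBM26} finds collisions when $\alpha$ is a small constant. Thus online collision finding stops at $m=\Theta(n)$, a factor $\Theta(\sqrt n)$ before collisions disappear.

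At large constant density, the theorem excludes randomly rounded polynomials of degree $o(\sqrt n/\log^8n)$. Under the usual heuristic that degree $D$ corresponds to time $e^{\widetilde O(D)}$, this agrees with the cost of guessing. It also excludes algorithms whose output bits are arbitrary polynomial threshold functions of degree $o(n^{1/4}/\log^4n)$.

The ABP is Charikar's hyperplane hash~\cite{Cha02}. Uniform guarantees for this hash, such as those of Plan and Vershynin~\cite{PV14}, have additive error. By Result~I, a multiplicative guarantee at all points of the cube needs $\Omega(n^{3/2})$ bits. By Result~II, $O(n)$ bits suffice at the points that these algorithms can find. Bogdanov, Rosen, Vafa and Vaikuntanathan~\cite{BRVV25} gave evidence for a gap of this kind in the linear Johnson--Lindenstrauss map. There distortion depends only on $\vx-\vy$. Here the difference may be a single known bit, and the difficulty lies in choosing $\vx$.

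Huang, Sellke and Sun~\cite{HSS26} characterize the limiting distributions of margins that Lipschitz algorithms can produce. Such a limit is unaffected by the $O(\sqrt n)$ rows that decide a one-bit collision, so we need control at a much finer resolution. Our result also contrasts with the hardness of finding \emph{isolated} preimages of a prescribed output~\cite{GHLS26,LS26}. In our setting no output is prescribed, and the inputs that are hard to find are the ones that are not isolated.

\subsection{Result III: Compression Without a Code}

Result II concerns networks with more outputs than inputs. When the jumps are closely spaced, the same method works at small density.

\begin{theorem}[Square-Wave Hashing; informal version of Theorem~\ref{thm:swp}]
There is an absolute constant $c>0$ such that, for every fixed $\alpha\in(0,1]$ and $w\le c\alpha$, the best probability with which an online algorithm finds any collision in the SWP is $\exp(-\Theta(\alpha\sqrt n/w))$. Algorithms that are $o(n^{1/4}/\log^4n)$-stable succeed with probability $o(1)$.
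\end{theorem}

In these models, then, the hash function proposed in~\cite{BBM25} remains collision resistant when its code is deleted, although it becomes open to an attack of cost $e^{O(\sqrt n)}$.

All our lower bounds concern restricted algorithms. The constant $C$ is large, so we do not settle the question of~\cite{BBM26} about the SBP at $\alpha<1$. We also do not claim that the dependence $\eta^{-3}$ is optimal.

\begin{quote}
\noindent{\bf Open Question.} {\em At large constant density, does every algorithm need time $\exp(n^{1/2-o(1)})$ to find a collision in $\vx\mapsto\sign(\A\vx)$, under a standard cryptographic assumption?}
\end{quote}

\paragraph{Paper Organization.} Section~\ref{sec:overview} sketches the arguments, and Section~\ref{sec:prelim} defines the algorithmic models. Section~\ref{sec:finding} contains the threshold and the two attacks. Section~\ref{sec:hardness} contains the lower bounds.

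\section{Technical Overview}\label{sec:overview}

Write $\A\vx=U+V$ and $\A\vy=U-V$. When $\vx$ and $\vy$ are close, $V$ is small, and neuron $i$ separates them when $U_i$ lies within $|V_i|$ of a jump. A near collision therefore requires a narrow hole in the histogram of $U$ around every jump.

\subsection{Finding a Hole}

For neighboring inputs the hole has width about $1/\sqrt n$, and it occurs by chance with probability $\exp(-\Theta(m/\sqrt n))$. A second moment shows that this estimate is accurate for a typical matrix. Holes can also be found inside a fixed subcube of dimension $\widetilde O(m/\sqrt n)$. Sampling from a smooth Gibbs measure on that subcube gives an attack that never alters the remaining bits, and its stability is $\widetilde O(L_\star)$.

\subsection{An Obstruction at Every Scale}

We show that an algorithm cannot create such a hole, by comparing consecutive scales. Take a window of width $2s$ around a jump. It contains about $ms$ margins, and about half of them should lie in its middle half. A relative imbalance of $\lambda$ has probability roughly $\exp(-\lambda^2ms)$. This remains true when each margin is known up to Gaussian noise of size $\rho$, where $\rho$ is slightly larger than $s$.

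Now run the algorithm on correlated instances. We extract a \emph{ladder} of outputs, in which each margin vector has fresh variance $\rho^2$ given the earlier ones. Each new output costs only about $\rho^2n\log(1/\rho)$ bits to describe. A first moment over long ladders rules out the imbalance once $\lambda^2ms$ exceeds this cost, that is, for
\[
\lambda\approx\sqrt{s/\alpha}\qquad\text{up to logarithmic factors.}
\]
These errors are summable over dyadic $s$. Hence the density of margins at resolution $1/\sqrt n$ is close to their density at constant resolution, and the latter is controlled by a union bound. The partner $\vy$ comes for free: at the scales we use, describing $\vx-\vy$ costs no more than a step of the ladder.

The tools at a single scale have precedents. Ladders along an interpolation path are due to Wein~\cite{Wein22} and Bresler and Huang~\cite{BH21}. Keeping success and stability together along a reversible chain is due to Huang and Sellke~\cite{HS25}. Shared-prefix ensembles for online algorithms appear in~\cite{GKPX23,BBM26}. What we add is the summation over scales, and a version of the ladder that survives to the last scale. There the ladder can have order $\sqrt n$ rungs, with a budget of only order $\sqrt n$ bits for each. A net on the span of the earlier rungs would exceed this budget by a logarithmic factor. We use the Brascamp--Lieb inequality to avoid that loss.

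\section{Preliminaries and Definitions}\label{sec:prelim}

Throughout, $n$ is sufficiently large and $G$ is a standard Gaussian. Implied constants may depend on $\varphi$ unless we say otherwise. We write $|\vz|$ for the Euclidean norm and $\|t\|=\dist(t,T)$ for the distance from $t\in\R$ to the nearest jump. A vector is \emph{ternary} if its entries are in $\{-1,0,1\}$. For a pair $\vx,\vy\in\{-1,1\}^n$ put
\[
\vu=\frac{\vx+\vy}2,\qquad \vv=\frac{\vx-\vy}2,\qquad \sigma=\frac{|\vv|}{\sqrt n},\qquad U=\A\vu,\qquad V=\A\vv.
\]
Thus $\Ham(\vx,\vy)=\sigma^2n$. For a fixed pair, $U_i\sim\N(0,1-\sigma^2)$ and $V_i\sim\N(0,\sigma^2)$ are independent. Angle brackets denote an average over the rows. For instance, $\avg{\|U\|<a}$ is the fraction of $i\in[m]$ with $\|U_i\|<a$. Let
\[
\dis(\vx,\vy)=\avg{\varphi(U+V)\ne\varphi(U-V)},\qquad p(\sigma)=\E\dis(\vx,\vy).
\]
So $\vx$ is $\eta$-faithful if $|\dis(\vx,\vy)-p(\sigma)|\le\eta\,p(\sigma)$ for all $\vy$. Almost surely,
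\begin{equation}\label{eq:window}
\text{if }|V_i|<b/2,\text{ then}\qquad f(\vx)_i\ne f(\vy)_i\iff\|U_i\|<|V_i|.
\end{equation}
For even $\varphi$, replacing $\vy$ by $-\vy$ changes neither $\dis$ nor $p$. In that case we always assume $\sigma^2\le1/2$.

\begin{definition}[Online and Stable Algorithms]
An algorithm is a measurable map $\Alg(\A,\omega)\in\{-1,0,1\}^n$, where the coins $\omega$ are independent of $\A$. It is \emph{online} if its $t$-th coordinate depends only on $\omega$ and the first $t$ columns of $\A$. For $L\ge1$, it is \emph{$L$-stable} if for every $\eps\in(0,1]$,
\[
\E\,\Ham\big(\Alg(\A,\omega),\Alg(\A',\omega)\big)\le L\eps n,\qquad \A'=\sqrt{1-\eps^2}\,\A+\eps\B,
\]
where $\B$ is an independent copy of $\A$. An algorithm that outputs a pair is online, or $L$-stable, if both components are.
\end{definition}

The following examples are known; see Kane~\cite{Kane11} for the first and~\cite{HS25} for the second.

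\begin{lemma}[Low-Degree Algorithms]
Let $P:\R^{m\times n}\to\R^n$ be a polynomial map of degree at most $D$, where $D\ge1$. Then $\sign P(\A)$ is $D$-stable. If $\E|P(\A)|^2\le Kn$ with $K\ge1$, and $\omega$ is uniform on $[-1,1]^n$, then $\sign(P(\A)-\omega)$ is $\sqrt{KD}$-stable.
\end{lemma}
\begin{proof}
Along the stationary path $\A\cos\theta+\B\sin\theta$, a nonzero coordinate of $P$ almost surely has at most $2D$ zeros per period. It therefore vanishes somewhere in $[0,\arcsin\eps]$ with probability at most $D\eps/2$. For the second statement, the Hermite expansion gives $\E|P(\A)-P(\A')|^2\le2D\eps^2Kn$. The expected number of changed bits is at most $\frac12\sqrt n\,\E|P(\A)-P(\A')|$.
\end{proof}

\begin{lemma}[Windows Around the Jumps]\label{lem:gauss}
Let $a\ge0$, $\mu\in\R$, $0<\rho\le1$ and $0<\sigma\le s\le1/2$. Then:
\begin{enumerate}
\item $\Pr[\|\mu+\rho G\|<a]=O(a/\rho)$;
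\item $\Pr[\|U_i\|<a]=\sqrt{\pi/2}\,\Gamma a+O(a^2+a\sigma^2)$;
\item $\Pr[\|U_i\|<s|V_i|/\sigma]=\Gamma s+O(s^2)$ and $p(\sigma)=\Gamma\sigma+O(\sigma^2)$.
\end{enumerate}
Moreover, $p(\sigma)=\Omega(\sigma)$ over the whole range of $\sigma$.
\end{lemma}
\begin{proof}
The sum of an $\N(\mu,\rho^2)$ density over any translate of $T$ is $O(1/\rho+1/b)$. This gives (1). Statement (2) is trivial for $a>b/2$. For $a\le b/2$ the windows are disjoint, and on the window around $\tau$ the density of $U_i$ is $(2\pi)^{-1/2}e^{-\tau^2/2}+O((a+\sigma^2)e^{-\tau^2/4})$. For (3), average (2) over $a=s|G|$, and then use~\eqref{eq:window} and $\Pr[|V_i|\ge b/2]=O(\sigma^2)$. Finally, $p$ is continuous, it is positive on $(0,1)$, and $p(1)=1$ for odd $\varphi$.
\end{proof}

We will also use that, for $0<a\le1$, the number of ternary vectors with at most $an$ nonzero entries is at most
\begin{equation}\label{eq:sparse}
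(2/a)^{an}\sum_j\binom nja^j\le(2e/a)^{an}.
\end{equation}

\section{Finding Near Collisions}\label{sec:finding}

In this section $\varphi$ is a fixed step activation and $m=\Omega(n)$. We prove two theorems.

\begin{theorem}[Injectivity Threshold]\label{thm:threshold}
Fix $\eps\in(0,1)$ and let $m_\star=(\ln2/\Gamma)n^{3/2}$. If $m\ge(1+\eps)m_\star$, then with high probability there is no collision. If $m\le(1-\eps)m_\star$, then with high probability the fraction of inputs whose output is unchanged by flipping the first bit is $\exp(-(\Gamma+o(1))m/\sqrt n)$.
\end{theorem}

\begin{theorem}[A Stable Collision Finder]\label{thm:gibbs}
If $m\le n^{3/2}/\log^3n$, there is an $O(L_\star\log^3n)$-stable algorithm that outputs a collision with high probability. It runs in time $\exp(O(m\log^2n/\sqrt n))$.
\end{theorem}

\subsection{Random Guessing}

\begin{lemma}[Second Moment]\label{lem:second}
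Let $k\to\infty$, and let $\va_1,\dots,\va_m\sim\N(\mathbf 0,\mathbf I_k/k)$ be independent. Let $g_i:\R\to[0,1]$ satisfy $\E g_i(\mu+\rho G)\le\ell/\rho$ for all $\mu\in\R$ and $\rho\in(0,1]$, where $\ell=o(1)$. Suppose that $P=\sum_i\E g_i(G)\le(1-\eps)k\ln2$ for a fixed $\eps>0$. Suppose also that either all $g_i$ are even or $P\ell=o(\sqrt k)$. Then
\[
Z=\sum_{\vu\in\{-1,1\}^k}\prod_{i=1}^m\big(1-g_i(\va_i^\top\vu)\big)
\]
satisfies $Z/\E Z\to1$ in probability.
\end{lemma}
\begin{proof}
Let $G_q$ be a standard Gaussian with correlation $q$ to $G$, and set
\[
R(q)=\sum_i\frac{\mathrm{Cov}(g_i(G),g_i(G_q))}{(1-\E g_i(G))^2}.
\]
Then $\E Z^2/(\E Z)^2\le\E e^{R(q)}$, where $q$ is the average of $k$ uniform signs. By the Hermite expansion, $R$ is a power series with nonnegative coefficients and no constant term. The hypotheses give $R(1)\le(1+o(1))P$, and $R(q_0)=O(P\ell)=o(k)$ for every fixed $q_0\in(0,1)$.

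Choose $q_0\in(1/2,1)$ so that $\Pr[|q|>q_0]\le2^{-(1-\eps/2)k}$. The range $|q|>q_0$ then contributes $o(1)$. The range $1/2<|q|\le q_0$ contributes at most $2e^{-k/8+o(k)}$. For $|q|\le1/2$ we have $R(q)\le2|q|R(1/2)$, and $R(q)\le4q^2R(1/2)$ if the $g_i$ are even. Under either alternative, $R(q)\le o(1)(1+kq^2)$. Since $\E e^{kq^2/4}=O(1)$, this range contributes at most $1+o(1)$. Chebyshev's inequality finishes the proof.
\end{proof}

Set $\beta=3\sqrt{\ln n}$. When $m=O(n^{3/2})$, with high probability
\begin{equation}\label{eq:column}
\max_i|\A_{i1}|\le\beta/\sqrt n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The expected number of collisions at distance $d$ is at most $2^n\binom nd\exp(-m\,p(\sqrt{d/n}))$. Suppose $m\ge(1+\eps)m_\star$. By Lemma~\ref{lem:gauss}, there is a constant $d_0$ such that $m\,p(\sqrt{d/n})\ge2n$ for $d>d_0$. These distances contribute at most $4^ne^{-2n}$. Each $1\le d\le d_0$ contributes at most $2^{-(\eps-o(1))n}$.

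Now suppose $m\le(1-\eps)m_\star$. Condition on a first column $V$ that satisfies~\eqref{eq:column} and $\avg{|V|}=(1+o(1))\sqrt{2/(\pi n)}$. Take $k=n-1$ and $g_i(t)=\one\{\|t\sqrt{k/n}\|<|V_i|\}$. These functions are even because $T=-T$. By~\eqref{eq:window}, the fraction in question is $Z/2^k$. Lemma~\ref{lem:gauss} gives $\ell=O(\beta/\sqrt n)$ and $P=(\Gamma+o(1))m/\sqrt n\le(1-\eps/2)k\ln2$. So Lemma~\ref{lem:second} applies, and $\E Z/2^k=e^{-(1+o(1))P}$.
\end{proof}

\subsection{A Stable Algorithm}

Let $k=\lceil m\ln^2n/\sqrt n\rceil<n$ and $Q=\{0\}\times\{-1,1\}^k\times\{1\}^{n-k-1}$. We penalize margins near a jump by the energy
\[
H(\vu)=\sum_{i=1}^m\psi\big((\A\vu)_i\big),\qquad \psi(t)=\max\{0,\,2\beta-\sqrt n\,\|t\|\}^2.
\]
Huang and Sellke~\cite{HS25} similarly use the stability of a Gibbs measure to match their lower bound for spin glasses.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
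{\bf Algorithm} $GibbsFinder(\A)$\\
1\quad Draw independent standard exponential variables $\omega_\vu$ for $\vu\in Q$.\\
2\quad Find the $\vu\in Q$ that minimizes $\omega_\vu e^{H(\vu)}$.\\
3\quad Output $(\vu+\ve_1,\vu-\ve_1)$.
\end{minipage}}
\end{center}

\noindent Given $\A$, the selected point has law $\mu(\vu)=e^{-H(\vu)}/Z$, where $Z=\sum_{\vu\in Q}e^{-H(\vu)}$. Theorem~\ref{thm:gibbs} follows from the next two claims.

\begin{claim}
$GibbsFinder$ outputs a collision with high probability.
\end{claim}
\begin{proof}
Condition on the sum $W$ of the last $n-k-1$ columns, and put $g_i(t)=1-\exp(-\psi(W_i+t\sqrt{k/n}))$. By Lemma~\ref{lem:gauss}, we may take $\ell=O(\beta/\sqrt k)$, and the mean of $P$ over $W$ is $O(m\beta/\sqrt n)=O(k/\ln^{3/2}n)$. So with high probability $P\le k/\ln^{5/4}n$, and hence $P\ell=o(\sqrt k)$. Lemma~\ref{lem:second} gives $Z\ge\frac12\E[Z\mid W]$ with high probability.

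Call $\vu$ bad if $\|(\A\vu)_i\|\le\beta/\sqrt n$ for some $i$. Such a row contributes a factor of at most $e^{-\beta^2}=n^{-9}$ to $e^{-H(\vu)}$. By independence of the rows, the total weight of the bad points has conditional mean at most $2mn^{-9}\E[Z\mid W]$. Thus with high probability the selected point is not bad. By~\eqref{eq:column} and~\eqref{eq:window}, the output is then a collision.
\end{proof}

\begin{claim}
$GibbsFinder$ is $O(L_\star\log^3n)$-stable.
\end{claim}
\begin{proof}
We use the standard analysis of correlated sampling (cf.~\cite{KT02}). Two runs with the same coins and laws $\mu,\mu'$ both select $\vu$ with probability
\[
\Big(\sum_{\vu'}\max\Big\{\frac{\mu(\vu')}{\mu(\vu)},\frac{\mu'(\vu')}{\mu'(\vu)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(\vu),\mu'(\vu)\}}{1+d_{\mathrm{TV}}(\mu,\mu')}.
\]
So they disagree with probability at most $2d_{\mathrm{TV}}(\mu,\mu')$, and then in at most $k$ bits.

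Let $\A_\theta=\A\cos\theta+\B\sin\theta$, and let a dot denote differentiation in $\theta$. The matrix $\dot\A_\theta$ is an independent copy of $\A_\theta$. The function $\psi$ is Lipschitz, with $(\psi')^2\le4n\psi$ almost everywhere. Given $\A_\theta$, the variable $\dot H(\vu)$ is therefore a centered Gaussian of variance at most $4nH(\vu)$. Hence
\[
\frac12\E\sum_\vu|\dot\mu(\vu)|\le\E\sum_\vu\mu(\vu)|\dot H(\vu)|\le\Big(4n\,\E\sum_\vu\mu(\vu)H(\vu)\Big)^{1/2}.
\]
The Gibbs average of $H$ is at most its uniform average, which has expectation $O(m\beta^3/\sqrt n)$. Integrating over $0\le\theta\le\arcsin\eps$ shows that we may take
\[
L=O\Big(\frac kn\sqrt{m\beta^3\sqrt n}\Big)=O\big(m^{3/2}n^{-5/4}\log^3n\big)=O(L_\star\log^3n).\qedhere
\]
\end{proof}

\section{Establishing Hardness at All Distances}\label{sec:hardness}

We now prove the main theorem. The density $\alpha$ may grow with $n$.

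\begin{theorem}[Outputs Are Faithful]\label{thm:faithful}
For every step activation there is a constant $C$ with the following property. Fix $\eta\in(0,1)$, let $m\ge Cn/\eta^3$, and let $\Alg$ take values in $\{-1,1\}^n$. The probability that its output is not $\eta$-faithful is at most
\[
\exp(-\Omega(m/\sqrt n))\ \text{ if $\Alg$ is online},\qquad
O\Big(\sqrt{L/L_\star}\,\log^2n+\frac{\log n}n\Big)\ \text{ if $\Alg$ is $L$-stable}.
\]
The implied constants depend only on $\varphi$ and $\eta$.
\end{theorem}

We phrase the obstruction at a single scale as a bet on the margins. The bet is fair to anyone who knows each margin only up to Gaussian noise of size $\rho$.

\begin{definition}[Fair Bets]\label{def:bet}
Parameters $(\rho,\nu,h)$ are \emph{admissible} if
\[
\rho\ge n^{-1/2},\qquad 4\rho^2\le\nu\le1,\qquad h\ge\max\{\rho^2\ln(e/\rho),\,n^{-1/2}\}.
\]
A \emph{$\rho$-fair bet} assigns to every ternary $\vv$ a measurable function $F_\vv:\R^2\to[0,\infty)$ such that $\E F_\vv(\mu+\rho G,g)\le1$ for all $\mu,g\in\R$. A \emph{probe} of a ternary vector $\vz$ is a vector $\vv$ with $v_j\in\{0,z_j\}$ for all $j$ and $|\vv|^2\le\rho^2n$. We say that $\vz$ \emph{wins} on $\A$ if $|\vz|^2\ge\nu n$ and some probe $\vv$ satisfies
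\begin{equation}\label{eq:win}
\prod_{i=1}^mF_\vv\big((\A(\vz-\vv))_i,(\A\vv)_i\big)\ge e^{40hn}.
\end{equation}
\end{definition}

\begin{theorem}[Single-Scale Bound]\label{thm:bet}
For admissible parameters and any $\rho$-fair bet, the output of $\Alg$ wins with probability at most
\[
\err(\rho,\nu,h)=\begin{cases}e^{-hn}&\text{if $\Alg$ is online},\\[4pt]
\dfrac1n+3\Big(\dfrac{L^2\rho^2\ln^3(3n)}{\nu h^3n}\Big)^{1/4}&\text{if $\Alg$ is $L$-stable}.\end{cases}
\]
\end{theorem}

\subsection{Ladders}

Consider a jointly Gaussian ensemble of instances $(\A_t)_t$, in which the tuples of $i$-th rows are independent and identically distributed over $i\in[m]$. For a deterministic $\vz\in\R^n$, let $[t,\vz]$ denote the random variable $(\A_t\vz)_1$, regarded as a vector in $L^2$. Its norm is $|\vz|/\sqrt n$. Distances between such vectors depend on the law of the ensemble, and not on its realization.

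A \emph{rung} is a triple $(t,\vz,\vv)$, where $\vv$ is a probe of $\vz$. It \emph{wins} if~\eqref{eq:win} holds for $\A_t$. A sequence of rungs $(t_k,\vz_k,\vv_k)_{k\le r}$ is a \emph{ladder} if, for every $k$, the vector $[t_k,\vz_k]$ has distance at least $\rho$ from the span of $[t_k,\vv_k]$ and all $[t_j,\vz_j],[t_j,\vv_j]$ with $j<k$.

\begin{claim}\label{claim:ladder}
The probability that all $r$ rungs of a fixed ladder win is at most $e^{-40rhn}$.
\end{claim}
\begin{proof}
Write $Y_k=[t_k,\vz_k-\vv_k]$ and $W_k=[t_k,\vv_k]$. Given $W_k$ and all earlier pairs, $Y_k$ is Gaussian with variance at least $\rho^2$. Its conditional law is thus a mixture of the laws $\N(\mu,\rho^2)$, so $F_{\vv_k}(Y_k,W_k)$ has conditional mean at most one. It follows that $\E\prod_kF_{\vv_k}(Y_k,W_k)\le1$. Multiply over the independent rows and apply Markov's inequality.
\end{proof}

To count ladders we need a robust form of Odlyzko's observation~\cite{Odl88} that a $D$-dimensional subspace contains at most $2^D$ sign vectors. We use the geometric Brascamp--Lieb inequality in Ball's form~\cite{Ball89}. It states that if unit vectors $\mathbf p_j$ in a Euclidean space $E$ and weights $c_j>0$ satisfy $\sum_jc_j\mathbf p_j\mathbf p_j^\top=\mathbf I_E$, then for all integrable $f_j\ge0$,
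\[
\int_E\prod_jf_j(\mathbf p_j^\top\vx)^{c_j}\,d\vx\le\prod_j\Big(\int_\R f_j\Big)^{c_j}.
\]
Rudelson and Vershynin~\cite{RV15} apply it in a related way to small-ball probabilities.

\begin{lemma}[Ternary Vectors Near a Subspace]\label{lem:subspace}
Let $E\subseteq\R^n$ be a subspace of dimension $D$, and let $0<\rho<1$. At most $5^D\exp(16\rho^2n\ln(e/\rho))$ ternary vectors lie within distance $\rho\sqrt n$ of $E$.
\end{lemma}
\begin{proof}
Put $\theta=16\ln(1/\rho)$ and $\delta(t)=\dist(t,\{-1,0,1\})$. Apart from a nearest one, each $a\in\{-1,0,1\}$ satisfies $(t-a)^2\ge\delta(t)^2/2+1/8$. Hence $\sum_ae^{-\theta(t-a)^2}\le(1+2\rho^2)e^{-\theta\delta(t)^2/2}$. Summing over ternary $\vz$, we get
\[
\Big(\frac\pi\theta\Big)^{D/2}\sum_\vz e^{-\theta\dist(\vz,E)^2}=\int_E\sum_\vz e^{-\theta|\vx-\vz|^2}d\vx\le e^{2\rho^2n}\int_E\prod_je^{-\theta\delta(x_j)^2/2}\,d\vx.
\]
Write the projection of $\ve_j$ onto $E$ as $\sqrt{c_j}\,\mathbf p_j$ with $|\mathbf p_j|=1$. Indices with $c_j=0$ contribute a factor one and can be dropped. Then $\sum_jc_j\mathbf p_j\mathbf p_j^\top=\mathbf I_E$ and $\sum_jc_j=D$. Apply the inequality to $f_j(s)=\exp(-\theta\,\delta(\sqrt{c_j}s)^2/(2c_j))$, whose integral is at most $3\sqrt{2\pi/\theta}$. This gives
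\[
\sum_\vz e^{-\theta\dist(\vz,E)^2}\le e^{2\rho^2n}(3\sqrt2)^D.
\]
Each vector being counted contributes at least $e^{-\theta\rho^2n}$ to the sum.
\end{proof}

\subsection{Hardness at a Single Scale}

\begin{proof}[Proof of Theorem~\ref{thm:bet}]
Let $q$ be the probability that the output wins. There are at most $5^n$ pairs $(\vz,\vv)$. By~\eqref{eq:sparse}, at most $e^{2hn}$ vectors can occur as probes. A single rung with $|\vz|^2\ge\nu n$ is a ladder, since
\begin{equation}\label{eq:onerung}
\dist(\vz,\R\vv)^2=|\vz|^2-|\vv|^2\ge\nu n/2\ge\rho^2n.
\end{equation}
If $h\ge1$, Claim~\ref{claim:ladder} gives $q\le5^ne^{-40hn}$, which implies both bounds. So assume $h<1$ and put $r=\lceil1/h\rceil$. Then $rh\ge1$ and $r\le2/h\le2hn$.

\medskip\noindent\emph{Online algorithms.} Let $d=\lceil2\rho^2n\rceil\le3\rho^2n$. A winning vector has at least $d$ nonzero entries. So there is a position $t\in\{0,\dots,n-1\}$ such that, with probability at least $q/n$, the output wins and has exactly $d$ nonzero entries after position $t$. Run $\Alg$ with the same coins on $r$ instances that share their first $t$ columns and are otherwise independent. By conditional independence and Jensen's inequality, the event occurs in all runs with probability at least $(q/n)^r$.

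In that case the outputs and their winning probes form a ladder. Indeed, the $k$-th output has at least $\rho^2n$ nonzero entries that lie after position $t$ and outside the support of its probe. The corresponding entries of $\A_k$ are independent of all the other variables involved.

The outputs share a prefix, for which there are at most $3^n$ choices. By~\eqref{eq:sparse}, each suffix has at most $e^{6hn}$ choices. Including the probes, there are at most $3^ne^{8rhn}\le e^{10rhn}$ such ladders. Claim~\ref{claim:ladder} now gives $(q/n)^r\le e^{-30rhn}$. Since $hn\ge\sqrt n$, we conclude that $q\le e^{-hn}$.

\medskip\noindent\emph{Stable algorithms: a successful path.} Assume $q\ge1/n$, and set
\[
\Delta=\frac h{\ln(3n)},\qquad \eps=\frac{q^2\Delta}{2L},\qquad \ell=\Big\lceil\frac{4\rho^2}{\nu\eps^2}\Big\rceil.
\]
Call a pair $(\A,\A')$ at noise level $\eps$ \emph{good} if both outputs win and they differ in at most $\Delta n$ coordinates. The Gaussian noise operator is positive semidefinite and fixes constants, so both outputs win with probability at least $q^2$. By stability and Markov's inequality, the pair is good with probability at least $q^2-L\eps/\Delta=q^2/2$. Fix coins for which this bound holds.

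Let $\A_0,\dots,\A_{2r\ell}$ be the stationary chain $\A_{t+1}=\sqrt{1-\eps^2}\A_t+\eps\B_t$, where the $\B_t$ are independent copies of $\A$. The operator $(\mathsf Kg)(\A)=\E[\one\{(\A,\A')\text{ good}\}\,g(\A')\mid\A]$ is self-adjoint. Jensen's inequality for its spectral measure shows that all consecutive pairs are good with probability
\begin{equation}\label{eq:path}
\E[\mathsf K^{2r\ell}1]\ge(\E[\mathsf K1])^{2r\ell}\ge(q^2/2)^{2r\ell}.
\end{equation}

\medskip\noindent\emph{Extracting a ladder.} On this event, let $\vz^t$ be the output on $\A_t$, and let $\vv^t$ be a winning probe for it. Put $t_1=0$. Given $t_1,\dots,t_k$, let $E_k$ be the span of the vectors $[t_j,\vz^{t_j}]$ and $[t_j,\vv^{t_j}]$ for $j\le k$. Here the realized outputs are treated as deterministic vectors. Let $t_{k+1}$ be the first $t>t_k$ at which
\[
\gamma(t):=\dist\big([t,\vz^t],\,E_k+\R[t,\vv^t]\big)\ge\rho.
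\]
To bound the waiting time, project onto the span of the noise added after time $t_k$, which is orthogonal to $E_k$. By~\eqref{eq:onerung},
\[
\gamma(t_k+\ell)^2\ge\big(1-(1-\eps^2)^\ell\big)\frac\nu2\ge\big(1-e^{-4\rho^2/\nu}\big)\frac\nu2\ge\rho^2.
\]
So $t_{k+1}\le t_k+\ell$, and we obtain a ladder with $r$ winning rungs.

\medskip\noindent\emph{Counting.} We bound the number of ladders that this procedure can produce. The first rung has at most $5^n\le e^{2rhn}$ choices. Given the first $k$ rungs, we specify the next one in four steps.
\begin{enumerate}
\item Choose $t=t_{k+1}$, in at most $\ell$ ways.
\item Choose $\vv^{t-1}$ and $\vv^t$, in at most $e^{4hn}$ ways.
\item Choose $\vz^{t-1}$. We have $\gamma(t-1)<\rho$, including when $t-1=t_k$. So $[t-1,\vz^{t-1}]$ is within $\rho$ of a known subspace of dimension at most $2r$. Project that subspace onto $\{[t-1,\vz]:\vz\in\R^n\}$. This shows that $\vz^{t-1}$ is within $\rho\sqrt n$ of a known subspace of $\R^n$ of dimension at most $2r$. By Lemma~\ref{lem:subspace}, there are at most $5^{2r}e^{16hn}\le e^{23hn}$ choices.
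\item Choose $\vz^t$, which differs from $\vz^{t-1}$ in at most $\Delta n$ places. There are at most $(3n)^{\Delta n}=e^{hn}$ choices.
\end{enumerate}
The ladder therefore lies in a deterministic family of size at most $(\ell e^{30hn})^r$. Comparing~\eqref{eq:path} with Claim~\ref{claim:ladder} gives $(q^2/2)^{2\ell}\le\ell e^{-10hn}$. Since $q\ge1/n$,
\[
10hn\le2\ell\ln(2n^2)+\ln\ell\le10\,\ell\ln n.
\]
Thus $\ell\ge hn/\ln n\ge2$, and so $8\rho^2/(\nu\eps^2)\ge hn/\ln n$. Substituting the value of $\eps$ yields $q^4\le32L^2\rho^2\ln^3(3n)/(\nu h^3n)$.
\end{proof}

\subsection{Passing Between Scales}

We apply Theorem~\ref{thm:bet} to a bet on whether a margin falls in the inner or the outer half of a window.

\begin{lemma}[Halving Lemma]\label{lem:halving}
Let $0<\lambda\le1/4$, $M\ge1$ and $0<\bar a\le b/4$. Let $(\rho,1,h)$ be admissible, with $\rho\ge3\bar aM/\sqrt\lambda$. For every nonzero ternary $\vv$, fix a measurable function $a_\vv:\R\to[0,\bar a]$. Except with probability $2\err(\rho,1,h)$, the output $\vx\in\{-1,1\}^n$ of $\Alg$ satisfies the following for every $\vy$ with $0<\sigma\le\rho$. If $N=\avg{\|U\|<a_\vv(V)}$ and $N'=\avg{\|U\|<2a_\vv(V)}$, then
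\[
|2N-N'|\le3\lambda N'+2e^{-M^2/2}+\frac{40h}{\alpha\lambda}.
\]
\end{lemma}
\begin{proof}
For $0\le a\le\bar a$, put $\psi_a(t)=\one\{\|t\|<a\}-\one\{a\le\|t\|<2a\}$. Let $Y=\mu+\rho G$ and $\zeta=2e^{-M^2/2}$. We first show that
\begin{equation}\label{eq:balanced}
|\E\psi_a(Y)|\le\lambda\E|\psi_a(Y)|+\zeta.
\end{equation}
The windows $(\tau-2a,\tau+2a)$ with $\tau\in T$ are disjoint. Those with $|\tau-\mu|>2M\rho$ can be reached only if $|G|>M$, so their total mass is at most $\zeta$. For any other $\tau$, the density of $|Y-\tau|$ at $t\in[0,2a]$ is proportional to
\[
e^{-t^2/(2\rho^2)}\cosh\big(t(\mu-\tau)/\rho^2\big).
\]
The logarithm of this expression lies in $[-2a^2/\rho^2,\,8a^2M^2/\rho^2]$, an interval of length at most $2\lambda$. So the masses of the inner and outer halves differ by at most $\tanh\lambda\le\lambda$ times their sum. This proves~\eqref{eq:balanced}.

Now write $\psi=\psi_{a_\vv(g)}(t)$ and define
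\[
F^\pm_\vv(t,g)=e^{-\lambda\zeta}\big(1\pm\lambda\psi-\lambda^2|\psi|\big),\qquad F^\pm_{\mathbf 0}=1.
\]
Both bets are $\rho$-fair by~\eqref{eq:balanced}. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we have $\ln F^\pm_\vv\ge\pm\lambda\psi-3\lambda^2|\psi|-\lambda\zeta$. The vector $\vv=(\vx-\vy)/2$ is a probe of $\vx$, and $\vx-\vv=\vu$. If $\vx$ wins neither bet, then $\avg{\ln F_\vv^\pm(U,V)}<40h/\alpha$. Finally, $\avg\psi=2N-N'$ and $\avg{|\psi|}=N'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
We choose $c>0$ small in terms of $\varphi$, and then $C$ large in terms of $\varphi$ and $c$. Let $j_0=\lceil\log_2(1/(c^2\eta))\rceil$ and $J=\lfloor\log_2\sqrt n\rfloor$. For $j_0<j\le J$ set
\[
\lambda_j=\frac{c\eta}{\min\{j,J+1-j\}^2},\qquad \rho_j=\frac{3j^22^{-j}}{\sqrt{\lambda_j}},\qquad h_j=\alpha\lambda_j^22^{-j}.
\]
Then $\sum_j\lambda_j\le4c\eta$. Since $2^{-j}\le c^2\eta$, taking $c$ small ensures that
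\[
n^{-1/2}\le2^{-j}\le\rho_j\le1/2,\qquad j2^{-j}\le b/4,\qquad e^{-j^2/2}\le\lambda_j2^{-j}.
\]
Since $\alpha\ge C/\eta^3$, we also have
\begin{equation}\label{eq:hj}
\frac{\rho_j^2\ln(e/\rho_j)}{h_j}\le\frac{18j^{11}2^{-j}}{c^3C},\qquad h_j\sqrt n\ge\frac{c^2\eta^2\alpha\,2^{J-j}}{(J+1-j)^4}\ge\frac{c^2\eta^2\alpha}{50}.
\end{equation}
So $(\rho_j,1,h_j)$ is admissible when $C$ is large.

For a pair $\vx\ne\vy$ and an integer $j$, let $s_j$ be the number in $(2^{-j-1},2^{-j}]$ for which $s_j/\sigma$ is an integer power of two. Let $j_*\le J$ be the index with $s_{j_*}=\sigma$. Call the pair \emph{far} if $j_*\le j_0$, and \emph{near} otherwise. Define
\[
N_j=\avg{\|U\|<s_j|V|/\sigma},\qquad R_j=N_j/s_j.
\]
We use three events.

\medskip\noindent\emph{The coarsest scale.} Every far pair has $|\dis(\vx,\vy)-p(\sigma)|\le\eta\,p(\sigma)$, and every near pair has $|R_{j_0}-\Gamma|\le\eta\Gamma/4$. By Lemma~\ref{lem:gauss}, each of these statements concerns a binomial count with mean $\Omega(c^2\eta m)$, and $\E R_{j_0}=\Gamma+O(c^2\eta)$. By the Chernoff bound, the event fails with probability at most $2\cdot4^n\exp(-\Omega(c^2\eta^3m))$. This is $e^{-\Omega(m)}$ for large $C$.

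\medskip\noindent\emph{Few large differences.} For every $j_0<j\le J$ and every $\vv$ with $0<\sigma\le\rho_j$,
\begin{equation}\label{eq:tail}
\avg{|V|>j\sigma}\le5\lambda_j2^{-j}.
\end{equation}
For fixed $\vv$, the number $S$ of such rows satisfies $\E e^S\le\exp(4me^{-j^2/2})$. So $S\le4me^{-j^2/2}+3h_jn\le5m\lambda_j2^{-j}$ except with probability $e^{-3h_jn}$. There are at most $e^{2h_jn}$ choices of $\vv$, so level $j$ fails with probability at most $e^{-h_jn}$.

\medskip\noindent\emph{Halving.} For every $j_0<j\le J$, the output $\vx$ satisfies the conclusion of Lemma~\ref{lem:halving} with parameters $\lambda_j,\rho_j,h_j$ and
\[
M=j,\qquad \bar a=j2^{-j},\qquad a_\vv(g)=\frac{s_j|g|}\sigma\,\one\{|g|\le j\sigma\}.
\]

\medskip
Suppose all three events hold. Far partners of $\vx$ are covered by the first, so let $\vy$ be near. For $j_0<j\le j_*$ we have $\sigma\le2^{-j}\le\rho_j$. Combining the halving bound with~\eqref{eq:tail} gives
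\[
|2N_j-N_{j-1}|\le3\lambda_jN_{j-1}+47\lambda_j2^{-j}.
\]
Dividing by $s_{j-1}=2s_j>2^{-j}$, we obtain
\[
|R_j-R_{j-1}|\le\lambda_j(3R_{j-1}+47).
\]
If $4c(6\Gamma+47)\le\Gamma/4$, induction on $j$ shows that $|R_j-\Gamma|\le\eta\Gamma/2$ for all $j_0\le j\le j_*$. At the last level, \eqref{eq:window} and~\eqref{eq:tail} give $|\dis(\vx,\vy)-N_{j_*}|\le10c\eta\sigma$. Also $p(\sigma)=\Gamma\sigma+O(c^2\eta\sigma)$. Hence
\[
|\dis(\vx,\vy)-p(\sigma)|\le(\Gamma/2+O(c))\,\eta\sigma\le\eta\,p(\sigma),
\]
and $\vx$ is $\eta$-faithful.

It remains to add the failure probabilities. By~\eqref{eq:hj}, $h_jn=\Omega(m/\sqrt n)$ at each of the $O(\log n)$ levels. This proves the online bound. For stable algorithms, note that $L_\star^2=\alpha^3\sqrt n$ and
\[
\frac{\rho_j^2}{h_j^3n}=\frac{9j^42^j}{\lambda_j^7\alpha^3n}=O\Big(\frac{\log^4n}{L_\star^2}\Big)\,(J+1-j)^{14}\,2^{j-J}.
\]
The fourth roots of $(J+1-j)^{14}2^{j-J}$ have a bounded sum. Therefore $\sum_j\err(\rho_j,1,h_j)=O(\sqrt{L/L_\star}\log^{7/4}n+(\log n)/n)$.
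\end{proof}

\subsection{Hardness for Compressing Networks}

When $\alpha<1$, almost every input has a colliding partner, so the algorithm must now produce both inputs.

\begin{theorem}[Collision Resistance Without a Code]\label{thm:swp}
There is an absolute constant $c>0$ such that the following holds for the SWP, for fixed $\alpha\in(0,1]$ and fixed spacing $w\le c\alpha$. An online algorithm outputs a collision with probability at most $\exp(-c\alpha\sqrt n/w)$. An $L$-stable algorithm does so with probability $O_{\alpha,w}(\sqrt L\,n^{-1/8}\log^2n)$.
\end{theorem}

A fixed pair of neighbors collides with probability $\exp(-(\Gamma+o(1))\alpha\sqrt n)$, and $\Gamma=\Theta(1/w)$. So the online exponent is optimal up to an absolute constant.

\begin{proof}
Here $T=w\mathbb Z$ and $b=w$. By~\eqref{eq:sparse}, at most $e^{2wn}\le e^{2cm}$ ternary vectors have $|\vz|<w\sqrt n$. We call them \emph{short}. Let $(\vx,\vy)$ be the output, with $\vx\ne\vy$.

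\medskip\noindent\emph{Case 1: $\sigma<w$.} Put $\chi_\vv(g)=\one\{\sigma/4\le|g|\le\sigma/2\}$. We have $\Pr[1/4\le|G|\le1/2]>0.18$. For small $c$, Hoeffding's inequality and a union bound give $\avg{\chi_\vv(V)}\ge0.15$ for all short $\vv\ne\mathbf 0$, except with probability $e^{-\Omega(m)}$.

Let $J=\lceil\log_2(2w\sqrt n)\rceil$. For $1\le j\le J$, apply Lemma~\ref{lem:halving} with $M=5j$, $\bar a=w2^{-j-1}$, $a_\vv=\bar a\chi_\vv$, and
\[
\lambda_j=\frac1{2000\min\{j,J+1-j\}^2},\qquad \rho_j=\frac{8jw2^{-j}}{\sqrt{\lambda_j}},\qquad h_j=\alpha\lambda_j^22^{-j}.
\]
With absolute implied constants,
\[
n^{-1/2}\le4w2^{-j}\le\rho_j=O(wj^22^{-j}),\qquad h_j=\Omega(\alpha j^{-4}2^{-j}),\qquad h_j=\Omega\Big(\frac\alpha{w\sqrt n}\Big).
\]
Since $\rho^2\ln(e/\rho)\le2\rho^{3/2}$ and $w\le c\alpha$, the parameters are admissible for small $c$. Also $2e^{-M^2/2}\le\lambda_j2^{-j}$.

Let $j_*=\lceil\log_2(2w/\sigma)\rceil\le J$, and put $R_j=2^j\avg{\chi_\vv(V)\,\one\{\|U\|<w2^{-j-1}\}}$. For $1\le j\le j_*$ we have $\sigma\le4w2^{-j}\le\rho_j$, so the lemma gives
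\[
|R_j-R_{j-1}|\le\lambda_j(3R_{j-1}+21).
\]
Almost surely $R_0=\avg{\chi_\vv(V)}\in[0.15,1]$. As $\sum_j\lambda_j\le1/500$, induction gives $|R_j-R_0|\le27/500$. In particular $R_{j_*}>0$. So some row has $\|U_i\|<\sigma/4\le|V_i|<w/2$. By~\eqref{eq:window}, the pair is not a collision.

\medskip\noindent\emph{Case 2: $\sigma\ge w$.} Let $\xi=2\pi/w$. We claim that for $\vz\in\{\vx,\vy,\vu,\vv\}$ and $k\in\{1,2\}$,
\begin{equation}\label{eq:cos}
\avg{\cos(k\xi\A\vz)}\ge-0.02,\qquad\text{and}\qquad \avg{\cos(k\xi\A\vz)}\le0.02\ \text{ unless $\vz$ is short}.
\end{equation}
For short vectors, the lower bound follows from Hoeffding's inequality and a union bound, because each cosine has positive mean. For the others, note that each of the four vectors is the output of an online or $2L$-stable algorithm. Apply Theorem~\ref{thm:bet} with $\lambda=1/5000$, the admissible parameters $(\rho,\nu,h)=(w/2,w^2,\alpha\lambda^2)$, and the bets
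\[
F(t,g)=1+\lambda\big(\pm\cos(k\xi t)-e^{-\pi^2/2}\big).
\]
These are $\rho$-fair because $k\xi\rho\ge\pi$. If $\vz$ is not short and wins none of them, the zero probe gives $|\avg{\cos(k\xi\A\vz)}|\le e^{-\pi^2/2}+42\lambda<0.02$. So~\eqref{eq:cos} holds except with probability $e^{-\Omega(m)}+16\err(\rho,\nu,h)$.

Let $X=\A\vx$, $Y=\A\vy$ and $S_i=\sin(\pi X_i/w)\sin(\pi Y_i/w)$. For a collision every $S_i$ lies in $[0,1]$, so $\avg{S-S^2}\ge0$. On the other hand, in every row
\[
S-S^2=-\frac14+\frac{\cos\xi V-\cos\xi U}2+\frac{\cos\xi X+\cos\xi Y}4-\frac{\cos2\xi U+\cos2\xi V}8.
\]
None of $\vx,\vy,\vv$ is short. By~\eqref{eq:cos}, the average of the right-hand side is at most $-1/4+0.035<0$. So the pair is not a collision.

\medskip
For online algorithms, the exceptional probabilities sum to at most $e^{-\Omega(m)}+2\sum_je^{-h_jn}$, which gives the stated bound. For stable algorithms, we have
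\[
\frac{\rho_j^2}{h_j^3n}=O_{\alpha,w}\Big(\frac{\log^2n}{\sqrt n}\Big)(J+1-j)^{14}2^{j-J},
\]
so Case~1 contributes $O_{\alpha,w}(\sqrt L\,n^{-1/8}\log^{5/4}n)$. Case~2 contributes $O_{\alpha,w}(\sqrt L\,n^{-1/4}\log^{3/4}n)$.
\end{proof}

\end{document}
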